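# When Do Optimal Actions for Random Forests Work? A Sharp Subsampling Threshold

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Optimal action extraction finds the cheapest change to an instance that lifts the score of a random forest to a target $z$. The score only estimates the probability of the desired outcome, and an exact optimizer is drawn to places where the estimate is too high. We ask what probability the optimal action really achieves.

We answer this question for forests of unpruned trees with midpoint cuts, in any fixed dimension $D\ge3$. Suppose each tree uses $n_{try}$ of the $N$ training instances and draws its split features at random. There is a sharp threshold at $n_{try}\asymp N/\sqrt{\log N}$. Below it, the forest is uniformly consistent and optimal actions achieve their target. Above it, and in particular under the ordinary bootstrap, every target $z<1$ is reached by a vanishing change to any single feature, even an irrelevant one. At the threshold we determine the exact limit of the achieved probability. We also show that $n_{try}=o(N)$ suffices if each tree draws its own feature probabilities.

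**Keywords:** Actionable knowledge, counterfactual explanation, random forest, subsampling, uniform consistency

## 1. INTRODUCTION

Random forests [6] are used to recommend interventions as well as to make predictions. Cui, Chen, He and Chen [8] formalized this task as *optimal action extraction* (OAE). Given an instance $\mathbf x^c$, the goal is the cheapest $\mathbf x$ whose score $F(\mathbf x)$ is at least $z$. They solved the problem exactly by integer programming, and proposed reading the changed features as a feature selection for that individual.

Consider a patient who is told how to raise a predicted chance of recovery to 90%. The patient cares about the true chance after the change. Good test accuracy does not guarantee it. A test instance is chosen independently of the noise in the training labels, whereas an optimal action is chosen after searching through that noise.

The training procedure in [8] grows unpruned trees on $n_{try}$ instances each. We show that this parameter decides whether the extracted actions work. Our setting is the centered forest model [4, 7], in which cells are cut at their midpoints. Our contributions are as follows.

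- If $n_{try}\gg N/\sqrt{\log N}$, every single feature provides a feasible action of vanishing cost and vanishing benefit. This also holds for a version of the model that selects features by Gini gain.
- The centered forest is uniformly consistent if and only if $n_{try}=o(N/\sqrt{\log N})$. General concentration bounds for subsampled estimators stop at $N/\log N$.
- At the threshold, the true success probability of the optimal action tends to $(z-\gamma)/(1-\gamma)$, unless the instance already exceeds this value. The constant $\gamma$ solves a Gaussian variational problem.
- If each tree draws its own feature probabilities, $n_{try}=o(N)$ is enough. Actions that change few features are then nearly valid even under the ordinary bootstrap.

Section 2 describes the forests. Section 3 states the problem and proves the negative result. Section 4 establishes the threshold and the remedy. Section 5 reviews related work, and Section 6 concludes.

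## 2. RANDOM FOREST MODELS

### 2.1 General model

The training set consists of $N$ independent copies $(X_i,Y_i)$ of $(X,Y)\in[0,1)^D\times\{0,1\}$. The dimension $D\ge3$ is fixed and $N\to\infty$. The vector $X$ has a density $g$ with $1/\Lambda\le g\le\Lambda$. The **success probability** $\eta(\mathbf x)=P(Y=1\mid X=\mathbf x)$ is a continuous function from $[0,1]^D$ to $(0,1)$.

The score $F$ is the average output of $T$ trees, each trained independently as follows.

1. Draw a **bag** of $n=n_{try}\le N$ instances with replacement.
2. Starting from the unit cube, bisect every cell that holds at least two distinct bag instances. The feature is chosen by one of the rules in Section 2.2.
3. Store in each nonempty leaf its instance. Store in each empty leaf a uniformly random bag instance of its parent.

At $\mathbf x$, the tree **returns** the instance stored in the leaf of $\mathbf x$ and outputs its label. Stopping at pure nodes would give the same outputs.

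We assume $n\to\infty$ and $T/\log N\to\infty$, and put
$$k=N/n.$$
The ordinary bootstrap has $k=1$. Logarithms are to base 2, "whp" means with probability tending to one, and $C$ denotes constants independent of $N$. Vector inequalities are coordinatewise. For a vector, $|v|=\sum_jv_j$ denotes the signed sum.

### 2.2 Feature selection rules

**Fixed rule.** Each node independently chooses feature $j$ with a fixed probability $p_j>0$. This is the centered forest. The choice $p_j=1/D$ corresponds to $m_{try}=1$.

**Greedy rule.** Each node independently draws $m_{try}$ from a fixed distribution on $\{1,\dots,D\}$ with $P(m_{try}=1)>0$, and then draws that many distinct candidate features uniformly. It chooses the candidate whose bisection has the largest Gini gain on the bag. The gain is zero if a half is empty, and ties are broken uniformly. Random values of $m_{try}$ are also used in [2, 9]. For this rule we put $p_j=1/D$.

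**Dirichlet rule.** Each tree draws its own $p$ uniformly from the probability simplex and then follows the fixed rule.

### 2.3 Paths and the infinite forest

For the analysis, continue bisecting below the leaves by the same rule. Let $U_t\in\mathbb N^D$ count the cuts along each feature in the first $t$ steps of the path of $\mathbf x$. The cell reached is $A(\mathbf x,U_t)$. Here $A(\mathbf x,u)$ is the set of points sharing their first $u_j$ binary digits with $x_j$ for every $j$, and it has volume $2^{-|u|}$. Step 3 gives the following property:
$$\text{if }A(\mathbf x,U_t)\text{ contains a bag instance, it contains the instance returned at }\mathbf x.\tag{1}$$

Under the fixed and Dirichlet rules, $U_t$ is independent of the data and the bag, and its law does not depend on $\mathbf x$.

Let $\bar F(\mathbf x)$ be the expected output of one tree given the training set.

LEMMA 1. *Let $B=\lceil3\log N\rceil$. Whp the $X_i$ are such that, in every possible tree, the returned instance is constant on each dyadic cube of side $2^{-B}$. Moreover, $\sup_{\mathbf x}|F(\mathbf x)-\bar F(\mathbf x)|\to0$ in probability.*

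PROOF. Except with probability $D\Lambda N^22^{-B}=o(1)$, no two instances share their first $B$ digits in any coordinate. A cell holding two instances has then been cut fewer than $B$ times along each feature. This proves the first claim. Hoeffding's inequality and a union bound over the cubes bound the probability of a deviation $\varepsilon$ by $2^{DB+1}e^{-2T\varepsilon^2}=o(1)$. $\square$

## 3. THE ACTION VALIDITY PROBLEM

*Definition 1.* **(Optimal action.)** Fix $\mathbf x^c\in[0,1)^D$, a target $z\in(0,1)$, and a nonempty set $J$ of mutable features. Let $\mathcal X_J$ consist of the points of $[0,1)^D$ that agree with $\mathbf x^c$ outside $J$. With the cost used in the experiments of [8], the OAE problem is
$$\underset{\mathbf x\in\mathcal X_J}{\text{minimize}}\quad\sum_j\beta_j(x_j-x_j^c)^2,\qquad\text{subject to}\quad F(\mathbf x)\ge z,\tag{2}$$
where all $\beta_j>0$. Since cells are half-open, an **optimal action** $\hat{\mathbf x}$ means any feasible point whose cost is within $1/N$ of the infimum.

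The **action validity problem** is to determine $\eta(\hat{\mathbf x})$. This is the probability that the action succeeds, provided that acting does not alter the law of $Y$ given $X$.

The obstacle is a tight cluster of positive instances. A cluster of about $k$ instances is represented in a constant fraction of the bags. The sides of a leaf vary between trees by factors $2^{\Theta(\sqrt{\log N})}$, so the cluster must be that much narrower than a leaf to affect most of these trees. It therefore has probability $2^{-\Theta(k\sqrt{\log N})}$ at each location, while the optimizer can inspect polynomially many locations. We now make this precise.

### 3.1 Close instances and clusters

Put
$$h=\left\lfloor\log\frac{n}{(\log n)^2}\right\rfloor,\qquad L=\lceil h^{1/10}\rceil,\qquad h^+=h+L+1.$$

*Definition 2.* **(Close instances.)** Fix a **cap** $b\in\{0,\dots,h\}^D$. Let $a_{ij}$ be the number of leading digits shared by $X_{ij}$ and $x_j$, truncated at $b_j$. The **excess** of instance $i$ at $\mathbf x$ is $s_i=|a_i|-h$. The instance is **close** to $\mathbf x$ if $s_i>L$.

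The vector $a_i$ takes at most $(h+1)^D$ values, so $P(s_i=s)\le\Lambda(h+1)^D2^{-h-s}$. If $k\le(\log N)^2$, then $h\sim\log N$ and $N2^{-h}\le2(\log N)^4$. In that case, for every fixed $\theta\in[0,1)$,
$$N\sum_{s>L}2^{\theta s}P(s_i=s)\to0\quad\text{uniformly in }\mathbf x\text{ and }b.\tag{3}$$

*Definition 3.* **(Patterns and clusters.)** A **pattern** is a finite family of weights $\lambda_r>0$ and distinct vectors $v_r\in\mathbb R^D$ with $|v_r|>0$. Its **price** is $\sum_r\lambda_r|v_r|$. Put
$$w_r=\lceil hp+\sqrt h\,v_r\rceil,\qquad m_r=\lceil\lambda_rk\rceil.$$
Let $Z_r(\mathbf x)$ be the set of points sharing exactly $w_{rj}$ leading digits with $x_j$ for every $j$. These sets are disjoint for large $N$. Let $E(\mathbf x)$ be the event that each $Z_r(\mathbf x)$ contains exactly $m_r$ training instances, all labeled 1. These instances form the **cluster**.

LEMMA 2. *Let $k/\sqrt{\log N}\to\kappa<\infty$, and fix a pattern of price $c$.*

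*(a) Given $E(\mathbf x)$ and the cluster, the other instances are within total variation distance $o(1)$ of independent copies of $(X,Y)$, and whp none of them is close to $\mathbf x$. This holds uniformly in $\mathbf x$.*

*(b) Fix $\delta,\varepsilon>0$. Take $K\ge N^{\kappa c+\varepsilon}$ points $\mathbf x_l$, any two of which differ within the first $(p_j-\delta)h$ digits of some coordinate $j$. Let $Q_l$ be events with $P(Q_l\mid E(\mathbf x_l))\ge1-\alpha$. With probability at least $1-2\alpha-o(1)$, some $E(\mathbf x_l)\cap Q_l$ occurs.*

PROOF. Let $q_r=P(X\in Z_r(\mathbf x),Y=1)$ and $q=P(X\in\bigcup_rZ_r(\mathbf x))$. The volume of $Z_r(\mathbf x)$ is $2^{-|w_r|-D}$, so
$$Nq_r=2^{-\sqrt h\,|v_r|+O(\log h)},\qquad Nq\to0.$$
Given $E(\mathbf x)$ and the cluster, the other instances are independent and conditioned to avoid a set of probability $q$. Together with (3) for $\theta=0$, this proves (a).

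For (b), let $m=\sum_rm_r=O(\sqrt h)$. Uniformly in $\mathbf x$,
$$P(E(\mathbf x))=\frac{N!}{(N-m)!}\,(1-q)^{N-m}\prod_r\frac{q_r^{m_r}}{m_r!}=N^{-\kappa c+o(1)}.$$
Thus the number $H$ of events $E(\mathbf x_l)$ that occur satisfies $\mathbb EH\to\infty$.

The sets $Z_r(\mathbf x_l)$ belonging to different points are disjoint for large $N$. Applying the same multinomial formula to two points, and using $(1-q)^N\to1$, gives
$$P(E(\mathbf x_l)\cap E(\mathbf x_{l'}))\le(1+o(1))P(E(\mathbf x_l))P(E(\mathbf x_{l'})).$$
By Chebyshev's inequality, $H\ge\mathbb EH/2$ whp. By Markov's inequality, with probability at least $1-2\alpha$, fewer than $\mathbb EH/2$ of the events $E(\mathbf x_l)\setminus Q_l$ occur. $\square$

### 3.2 Cell shapes

Under the fixed rule, $U_t$ is multinomial and $\mathbb E\|U_t-tp\|_2^2\le t$. We need a similar bound for the greedy rule.

LEMMA 3. *Use the greedy rule, and suppose $g$ and $\eta$ are constant in a neighborhood of $\mathbf x^c$. Replace any fixed set of training instances by positive instances located at $\mathbf x$. If $\mathbf x$ is sufficiently near $\mathbf x^c$, its path satisfies $\mathbb E\|U_t-tp\|_2^2\le Ct$ for all $t\ge1$. The constant does not depend on $\mathbf x$ or on the replaced set.*

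PROOF. Choose $d\ge1$ so that, for all such $\mathbf x$, the dyadic cube of side $2^{-d}$ containing $\mathbf x$ lies in the neighborhood. Divide the path into consecutive blocks of $D$ steps. Call a block a *reset* if its candidate sets are the $D$ singletons, in any order. Blocks are resets independently, with a fixed positive probability. Let $\tau_r$, for $r\ge0$, be the time at which reset number $d+r$ ends.

Reveal the bag and the labels first. At each node of the path, and for each candidate $j$, reveal which bag instances in the cell agree with $x_j$ in the next digit. This determines the gains and the contents of the next cell. During a reset, each feature is cut and is not examined again. At its end, the only thing known about the position of a surviving instance is that it lies in the current cell.

At time $\tau_r$, both $g$ and $\eta$ are constant on that cell. Given the history, the unreplaced instances in it are therefore independent and uniform. Their remaining digits agree with those of $\mathbf x$ according to independent fair bits, while the replaced instances agree in every digit. Hence the law of the future choices is invariant under permutations of the features. Such permutations also preserve $\tau_{r+1}$.

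Put $V_s=U_s-sp$. The increment $V_{\tau_{r+1}\wedge t}-V_{\tau_r\wedge t}$ has coordinate sum zero, and by symmetry its coordinates have equal conditional means. These increments are therefore martingale differences. At most $t$ of them are nonzero, and their norms are at most $\tau_{r+1}-\tau_r$, which has bounded second moment. Finally, $\|V_{\tau_0\wedge t}\|_2\le\tau_0$, which also has bounded second moment. $\square$

### 3.3 One feature reaches any target

THEOREM 1. *Let $k=o(\sqrt{\log N})$. Use the fixed rule, or use the greedy rule with $g$ and $\eta$ constant near $\mathbf x^c$. For every $z<1$, every feature $j$ and every $\delta\in(0,p_j)$, whp there is a point with $F(\mathbf x)\ge z$ that differs from $\mathbf x^c$ only in feature $j$, by at most $N^{-p_j+\delta}$.*

*Consequently, the optimal cost tends to zero and $\eta(\hat{\mathbf x})\to\eta(\mathbf x^c)$ in probability.*

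PROOF. Take the cap $b=(h,\dots,h)$. For a large constant $R$, use the pattern with one weight $\lambda=R$ and one vector $v=(R,\dots,R)$. Its vector $w$ satisfies $w\le b$ for large $N$. Condition on $E(\mathbf x)$, for $\mathbf x$ near $\mathbf x^c$, and grow one tree. We consider three events.

1. The bag contains a cluster instance. This has probability at least $1-e^{-R}$.
2. No instance outside the cluster is close to $\mathbf x$. This holds whp by Lemma 2(a).
3. $U_{h^+}<w$ in every coordinate. This has probability at least $1-C/R^2-o(1)$, with $C$ independent of $R$.

For the fixed rule, the third bound is Chebyshev's inequality. For the greedy rule, move the cluster instances to $\mathbf x$. This changes no decision on the path while $U_t<w$. The bound then follows from Lemma 2(a), Lemma 3 and Chebyshev's inequality.

Suppose all three events occur. Then $A(\mathbf x,U_{h^+})$ contains the cluster. Every instance in this cell has excess at least $L+1$, so it belongs to the cluster. By (1), the tree outputs 1. Markov's inequality gives
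$$P\left(\bar F(\mathbf x)<\frac{1+z}2\;\middle|\;E(\mathbf x)\right)\le\frac{2(e^{-R}+C/R^2)}{1-z}+o(1).$$

The allowed segment contains $N^{\delta/2-o(1)}$ points that differ within the first $(p_j-\delta/2)h$ digits of coordinate $j$. Apply Lemma 2(b) with $\kappa=0$, apply Lemma 1, and let $R\to\infty$. The last assertion follows by taking $j\in J$ and using the continuity of $\eta$. $\square$

## 4. A SHARP SUBSAMPLING THRESHOLD

We now show that clusters are the only obstacle. The argument has three parts: 1) the labels of instances that are not close average out, 2) the close instances have limited total excess, and 3) a variational problem describes the best use of that excess. This section concerns the fixed and Dirichlet rules.

### 4.1 Averaging the labels

Let $W_i(\mathbf x)$ be the probability, given the data, that a tree returns instance $i$ at $\mathbf x$ and that $U_h\le a_i$. The last condition means that $U_h\le b$ and $X_i\in A(\mathbf x,U_h)$. These weights do not depend on the labels. Put
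$$\Gamma(\mathbf x)=\sum_{i\text{ close}}W_i(\mathbf x),\qquad\varepsilon_b=P(U_h\not\le b).$$

Instance $i$ is in the bag with probability at most $1/k$. If $s_i<0$, its weight is zero. Otherwise, at most $\binom{s_i+D-1}{D-1}$ values of $U_h$ satisfy $U_h\le a_i$.

Under the fixed rule, each value of $U_h$ has probability $O(h^{-(D-1)/2})$. To see this, write the multinomial as $D$ independent Poisson variables conditioned on their sum. Under the Dirichlet rule, $U_h$ is uniform on its $\binom{h+D-1}{D-1}$ values. Thus, for $s_i\ge0$,
$$W_i\le\frac Ck\left(\frac{s_i+1}{\sqrt h}\right)^{D-1}\qquad\text{(fixed rule)},\tag{4}$$
$$W_i\le\frac1k\min\left\{1,\frac{s_i+D}{h}\right\}^{D-1}\qquad\text{(Dirichlet rule)}.\tag{5}$$

LEMMA 4. *Use the Dirichlet rule, or the fixed rule with $k=\Omega(\sqrt{\log N})$. If $k\le(\log N)^2$, then uniformly in $\mathbf x$,*
$$\Big|\bar F(\mathbf x)-\eta(\mathbf x)-\sum_{i\text{ close}}W_i(\mathbf x)\big(Y_i-\eta(\mathbf x)\big)\Big|\le\varepsilon_b+o_P(1).\tag{6}$$
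*If $k>(\log N)^2$, then $\sup_{\mathbf x}|\bar F(\mathbf x)-\eta(\mathbf x)|\to0$ in probability.*

PROOF. There are at most $(h+1)^D2^h$ dyadic boxes of volume $2^{-h}$. Each contains at least $k(\log n)^2/\Lambda$ instances in expectation. By Chernoff's bound, whp each contains at least half that number. A bag then misses any given box with probability at most $e^{-(\log n)^2/(2\Lambda)}$.

By (1), it follows that $\sum_iW_i\ge1-\varepsilon_b-o(1)$. Hence (6) holds if its sum is taken over all instances. It remains to remove those that are not close.

The diameter of $A(\mathbf x,U_h)$ tends to zero in probability. Uniform continuity therefore gives $\sum_iW_i|\eta(X_i)-\eta(\mathbf x)|=o(1)$, uniformly in $\mathbf x$. So it suffices to bound
$$\sum_{i\text{ not close}}W_i\big(Y_i-\eta(X_i)\big).$$

Condition on all the $X_i$. The weights in this sum add up to at most one. Since $D\ge3$ and $s_i\le L$, each is $O(h^{-13/10})$ by (4) or (5). By Hoeffding's inequality, the sum exceeds $\varepsilon$ in absolute value with probability at most $2\exp(-\varepsilon^2h^{13/10}/C)$. The sum is constant on each of the $N^{O(1)}$ cubes of Lemma 1, and $h\sim\log N$. A union bound proves (6).

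If $k>(\log N)^2$, take $b=(h,\dots,h)$, so that $\varepsilon_b=0$. All weights are at most $1/k$, and the same union bound applies to the sum over all instances. $\square$

### 4.2 Total excess

LEMMA 5. *Let $k\le(\log N)^2$ and $S(\mathbf x)=\sum_{i\text{ close}}s_i$. Then*
$$\sup_{\mathbf x\in\mathcal X_J}S(\mathbf x)\le\sum_{j\in J}b_j+o_P(h).$$

PROOF. Fix $\theta\in(0,1)$. Independence and (3) give $\mathbb E\,2^{\theta S(\mathbf x)}\le1+o(1)$, uniformly in $\mathbf x$. On $\mathcal X_J$, the function $S$ depends on only $M=\sum_{j\in J}b_j$ digits. By Markov's inequality and a union bound,
$$P\Big(\sup_{\mathcal X_J}S\ge(M+\sqrt h)/\theta\Big)\le(1+o(1))\,2^{-\sqrt h}.$$
The result follows because $M\le Dh$ and $\theta$ can be arbitrarily close to one. $\square$

### 4.3 The inflation function

Let $G$ be a centered Gaussian vector with covariance $\operatorname{diag}(p)-pp^\top$. Under the fixed rule, it is the limit in distribution of both $(U_h-hp)/\sqrt h$ and $(U_{h^+}-hp)/\sqrt h$.

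*Definition 4.* **(Inflation function.)** The **value** of a pattern is
$$\mathbb E\Big[1-\exp\Big(-\sum_r\lambda_r\mathbf 1\{G\le v_r\}\Big)\Big].\tag{7}$$
For $c\ge0$, let $\Psi(c)$ be the supremum of the values of patterns with price at most $c$. The empty pattern is allowed.

LEMMA 6. *The function $\Psi$ is continuous, concave and strictly increasing, with $\Psi(0)=0$ and $\lim_{c\to\infty}\Psi(c)=1$.*

PROOF. Monotonicity is immediate. Concavity follows by pooling two patterns with their weights multiplied by $t$ and $1-t$.

Since $|G|=0$, the event $G\le v$ forces $v_1-|v|\le G_1\le v_1$, where subscripts now denote coordinates. Thus $P(G\le v)\le C|v|$, and Jensen's inequality gives $\Psi(c)\le1-e^{-Cc}$. This proves continuity at zero, and concavity gives continuity elsewhere.

The pattern with $v=(\sqrt c,\dots,\sqrt c)$ and $\lambda=\sqrt c/D$ shows that $\Psi(c)\to1$. A nondecreasing concave function that never attains its limit is strictly increasing. $\square$

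### 4.4 The limit of the optimal action

THEOREM 2. *Use the fixed rule, and let $k/\sqrt{\log N}\to\kappa\in(0,\infty]$. Put*
$$p_J=\sum_{j\in J}p_j,\qquad\gamma=\Psi(p_J/\kappa).$$

*(a) Uniformly on $\mathcal X_J$, we have $F\le\gamma+(1-\gamma)\eta+o_P(1)$.*

*(b) For every nonempty relatively open $O\subseteq\mathcal X_J$, we have $\sup_OF\ge\gamma+(1-\gamma)\sup_O\eta-o_P(1)$.*

*(c) If $\kappa=\infty$, then $\sup|F-\eta|\to0$ in probability, where the supremum is over the whole cube.*

PROOF. By Lemma 1, we may replace $F$ by $\bar F$. By Lemma 4, and passing to subsequences, we may assume $k\le(\log N)^2$. Take the cap $b_j=\lfloor p_jh+h^{2/3}\rfloor$, so that $\varepsilon_b\to0$. Put $c=p_J/\kappa$.

*Upper bound.* By (6), $\bar F\le\eta+(1-\eta)\Gamma+o_P(1)$. It therefore suffices to prove
$$\sup_{\mathcal X_J}\Gamma\le\Psi(c)+o_P(1).\tag{8}$$

Fix $c'>c$ and $\rho\in(0,1)$. For each instance close to $\mathbf x$, put $v_i=(a_i-hp)/\sqrt h$, so that $|v_i|=s_i/\sqrt h$. By Lemma 5, whp every $\mathbf x\in\mathcal X_J$ satisfies
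$$\frac1k\sum_{i\text{ close}}|v_i|\le c'.\tag{9}$$
By (4), (9) and $D\ge3$, the close instances with $|v_i|\le\rho$ contribute at most $C\rho c'$ to $\Gamma$.

There are at most $kc'/\rho$ other close instances. Let $M(y)$ count those with $y\le v_i$, and put $G_h=(U_h-hp)/\sqrt h$. They contribute only when the bag contains one with $G_h\le v_i$. Their total weight is therefore at most
$$\mathbb E\big[1-(1-M(G_h)/N)^n\big]=\mathbb E\big[1-e^{-M(G_h)/k}\big]+o(1).$$
Here the data are held fixed, and the error is uniform because $M/k\le c'/\rho$.

Couple $G_h$ and $G$ so that $G_h\to G$ almost surely. Each coordinate of $G$ has a bounded density, so
$$\Delta_h=\sup_vP\big(\mathbf 1\{G_h\le v\}\ne\mathbf 1\{G\le v\}\big)\to0.$$
Replacing $G_h$ by $G$ changes the expectation by at most $c'\Delta_h/\rho$. After merging equal vectors, the result is the value of a pattern, and (9) bounds its price by $c'$. Hence whp
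$$\sup_{\mathcal X_J}\Gamma\le\Psi(c')+C\rho c'+o(1).$$
Letting $\rho\downarrow0$ and $c'\downarrow c$ proves (8) and (a).

If $\kappa=\infty$, apply (8) with all features mutable. Then $\Gamma\to0$ uniformly, and (6) gives (c). This also gives (b) in that case.

*Lower bound.* Let $\kappa<\infty$ and $\varepsilon>0$. Choose a relatively open cube $O'\subseteq O$ on which $\eta\ge\sup_O\eta-\varepsilon$. By Lemma 6, there is a nonempty pattern with price $c''<c$ and value at least $\gamma-\varepsilon$.

Choose $0<\delta<\min_jp_j$ with $p_J-D\delta>\kappa c''$. The cube $O'$ contains at least $N^{p_J-D\delta-o(1)}$ points separated as in Lemma 2(b). By both parts of that lemma, whp one of them, say $\mathbf x$, carries the cluster and has no other close instance. All its close instances are then positive. Since (6) is uniform, it applies at this random point and gives
$$\bar F(\mathbf x)=\eta(\mathbf x)+(1-\eta(\mathbf x))\Gamma(\mathbf x)+o_P(1).$$

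Suppose the bag contains an instance of $Z_r(\mathbf x)$ for some $r$ with $U_{h^+}\le w_r$. For large $N$ we have $w_r\le b$. By (1), the returned instance $i$ then satisfies $a_i\ge U_{h^+}\ge U_h$. It is therefore close, and this outcome is counted in $\Gamma$. Thus
$$\Gamma(\mathbf x)\ge\mathbb E\Big[1-\exp\Big(-\sum_r\lambda_r\mathbf 1\{U_{h^+}\le w_r\}\Big)\Big].$$
The right side converges to (7), which is at least $\gamma-\varepsilon$. Letting $\varepsilon\downarrow0$ proves (b). $\square$

COROLLARY 1. *Under the fixed rule, $\sup|F-\eta|\to0$ in probability if and only if $n_{try}=o(N/\sqrt{\log N})$.*

PROOF. Sufficiency is Theorem 2(c). Otherwise, $k/\sqrt{\log N}$ has a finite limit $\kappa$ along a subsequence. If $\kappa=0$, apply Theorem 1 with $z>\max\eta$. If $\kappa>0$, apply Theorem 2(b), where $\gamma>0$. $\square$

We can now solve the action validity problem.

THEOREM 3. *In the setting of Theorem 2, put $z^*=(z-\gamma)/(1-\gamma)$ and suppose $\sup_{\mathcal X_J}\eta>z^*$. Then (2) is feasible whp, and every optimal action satisfies*
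$$\eta(\hat{\mathbf x})\to\max\{\eta(\mathbf x^c),\,z^*\}\quad\text{in probability}.$$
*Its cost is at most $V+o_P(1)$, where $V$ is the infimum of the costs of points in $\mathcal X_J$ with $\eta>z^*$.*

PROOF. By Theorem 2(b), every fixed neighborhood of a point of $\mathcal X_J$ with $\eta>z^*$ contains a feasible point whp. This proves feasibility and the cost bound. If $\eta(\mathbf x^c)>z^*$, then $V=0$ and $\hat{\mathbf x}\to\mathbf x^c$.

Suppose instead that $\eta(\mathbf x^c)\le z^*$. Theorem 2(a) gives $\eta(\hat{\mathbf x})\ge z^*-o_P(1)$. For $\varepsilon>0$, consider the points in the closure of $\mathcal X_J$ with $\eta\ge z^*+\varepsilon$. This set is compact and excludes $\mathbf x^c$. If it is nonempty, moving its cheapest point slightly toward $\mathbf x^c$ lowers the cost and keeps $\eta>z^*$. Its minimum cost thus exceeds $V$, so whp it does not contain $\hat{\mathbf x}$. $\square$

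### 4.5 Randomizing the feature probabilities

The factor $\sqrt{\log N}$ arises because all trees have cells of roughly similar shape. The Dirichlet rule makes the shapes much more varied, so that one cluster cannot serve many trees.

THEOREM 4. *Under the Dirichlet rule, the following hold for every $k\ge1$.*

*(a) $\sup_{\mathbf x}|F(\mathbf x)-\eta(\mathbf x)|\le D/k+o_P(1)$. The forest is uniformly consistent if and only if $n_{try}=o(N)$.*

*(b) For $1\le r\le D$,*
$$\sup_{\|\mathbf x-\mathbf x^c\|_0\le r}|F(\mathbf x)-\eta(\mathbf x)|\le(r+1)\left(\frac r{r+1}\right)^{D-1}+o_P(1).$$

PROOF. Again we may assume $k\le(\log N)^2$. Lemmas 1 and 4 give $|F-\eta|\le\Gamma+\varepsilon_b+o_P(1)$ uniformly. For close instances put $y_i=(s_i+D)/h$. Since $s_i>L$, we have $\sum_iy_i\le(1+D/L)S/h$.

For (a), take $b=(h,\dots,h)$ and let all features be mutable. Then $\varepsilon_b=0$, and (5) and Lemma 5 give
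$$\Gamma\le\frac1k\sum_iy_i\le\frac Dk+o_P(1).$$
For the converse, changing $Y_1$ changes $\bar F(X_1)$ by at least the probability that instance 1 is in the bag, which is at least $1-e^{-1/k}$. One of the two labels therefore gives an error of at least half this amount. Both labels have conditional probability bounded away from zero. Hence uniform consistency fails along any subsequence with bounded $k$.

For (b), fix $J$ with $r$ elements. Take $b_j=\lfloor h/(r+1)\rfloor$ for $j\in J$, and $b_j=h$ otherwise. Each $U_{h,j}/h$ converges in distribution to a coordinate $p_j$ of a uniform point of the simplex, and $P(p_j>t)=(1-t)^{D-1}$. Thus
$$\varepsilon_b\le r\left(\frac r{r+1}\right)^{D-1}+o(1).$$
By (5) and Lemma 5, uniformly on $\mathcal X_J$,
$$\Gamma\le\Big(\sum_iy_i\Big)^{D-1}\le\left(\frac r{r+1}\right)^{D-1}+o_P(1).$$
Add these bounds and take the maximum over the finitely many sets $J$. $\square$

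*Example 1.* Take $D=34$ and the ordinary bootstrap, and let $N\to\infty$. Under the fixed rule, changing one irrelevant feature can produce a score of $0.99$ where the success probability is $0.01$. Under the Dirichlet rule, every action changing at most three features is scored to within $0.001$ whp. $\square$

### 4.6 Discussions

**Test accuracy.** Under the fixed rule, $F(\mathbf x)\to\eta(\mathbf x)$ in probability at every fixed $\mathbf x$, even when $k=1$. Indeed, by (3) there is whp no close instance. All weights are then $O(h^{-4/5})$ by (4), and the proof of Lemma 4 applies without its final union bound. The failure in Theorem 1 is thus asymptotically invisible in the test error.

**Individualization.** In the regime of Theorem 1, suppose the instance does not already meet its target. Under Hamming cost, every feature is then by itself an optimal action, so the set of optimal features carries no information. At the threshold, $\gamma$ does not depend on $g$, $\eta$ or the cost weights. Making another feature mutable strictly increases $\gamma$, even if that feature is irrelevant.

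**Retraining.** Lemma 1 applies to any fresh forest trained on the same data. The spurious actions therefore survive new random seeds and additional trees.

## 5. RELATED WORK

Exact methods for OAE have been developed further in [14, 19]. Forel et al. [12] study whether an action survives retraining with new random seeds, and Dutta et al. [10] study changes in the data and the model. These works measure validity against another fitted model. We measure it against the distribution that generated the labels.

Belkin et al. [3] showed that interpolating noisy labels produces a dense set of adversarial examples. For an ordinary bootstrap forest, the argument based on a single training instance guarantees only its in-bag vote of about $1-1/e$, and moves all features. Theorem 1 reaches every target with any one prescribed feature, even when each instance belongs to a vanishing fraction of the bags.

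Centered forests were introduced by Breiman [7] and analyzed by Biau [4] and Klusowski [15]. We borrow from [15] the description of cells by binary digits and the use of multinomial anticoncentration. The view of forests as weighted nearest neighbors is due to Lin and Jeon [16]. Scornet [21] proved consistency of fully grown quantile forests when $n_{try}=o(N)$. Arnould et al. [1] proved mean-square consistency of interpolating median forests. Neither guarantee covers a point selected by an optimizer.

Uniform guarantees are available when individual leaves are large enough to average out the noise [5, 22], and Neumeyer et al. [18] construct confidence bands for centered forests of prescribed depth. For general subsampled estimators, Hoeffding's inequality [13] with a polynomial union bound requires $n_{try}=o(N/\log N)$. The sharper deviation bound of Ritzwoller and Syrgkanis [20] also assumes $n_{try}=O(N/\log N)$. Corollary 1 goes beyond this range and supplies a matching converse. A recent preprint [23] shows that certain deep regression forests with optimized splits are inconsistent even at a fixed point, which is a different phenomenon.

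Balancing a large-deviation cost against the number of locations goes back to Erdős and Rényi [11]. Linero [17] used Dirichlet split probabilities as a sparsity prior shared by the trees of a Bayesian ensemble. Our rule draws them independently for each tree in order to vary the cell shapes.

## 6. CONCLUSIONS

We determined what optimal actions achieve for unpruned centered forests. With bags much smaller than $N/\sqrt{\log N}$, they deliver the promised probability. With much larger bags, they deliver no improvement. At the threshold, the shortfall is given exactly by the inflation function. Drawing feature probabilities separately for each tree removes the logarithmic factor.

The results are asymptotic in fixed dimension, and we make no claim about benchmark sample sizes. For the greedy rule we proved only the negative result, and only where the distribution is locally constant. Whether the same threshold holds when the cut positions are also optimized, as in Breiman's original algorithm, remains open.

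## 7. REFERENCES

[1] L. Arnould, C. Boyer, and E. Scornet. Is interpolation benign for random forest regression? In *Proc. AISTATS*, 2023.

[2] S. Athey, J. Tibshirani, and S. Wager. Generalized random forests. *Annals of Statistics*, 47, 2019.

[3] M. Belkin, D. Hsu, and P. Mitra. Overfitting or perfect fitting? Risk bounds for classification and regression rules that interpolate. In *Proc. NeurIPS*, 2018.

[4] G. Biau. Analysis of a random forests model. *Journal of Machine Learning Research*, 13, 2012.

[5] M. Bladt and R. F. Lemvig. Consistency of honest decision trees and random forests. arXiv:2601.14991, 2026.

[6] L. Breiman. Random forests. *Machine Learning*, 45, 2001.

[7] L. Breiman. Consistency for a simple model of random forests. Technical Report 670, UC Berkeley, 2004.

[8] Z. Cui, W. Chen, Y. He, and Y. Chen. Optimal action extraction for random forests and boosted trees. In *Proc. KDD*, 2015.

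[9] M. Denil, D. Matheson, and N. de Freitas. Narrowing the gap: Random forests in theory and in practice. In *Proc. ICML*, 2014.

[10] S. Dutta, J. Long, S. Mishra, C. Tilli, and D. Magazzeni. Robust counterfactual explanations for tree-based ensembles. In *Proc. ICML*, 2022.

[11] P. Erdős and A. Rényi. On a new law of large numbers. *Journal d'Analyse Mathématique*, 23, 1970.

[12] A. Forel, A. Parmentier, and T. Vidal. Don't explain noise: Robust counterfactuals for randomized ensembles. arXiv:2205.14116, 2022.

[13] W. Hoeffding. Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association*, 58, 1963.

[14] A. Khouna, Y. Emine, J. Ferry, and T. Vidal. Optimal counterfactual search in tree ensembles: A study across modeling and solution paradigms. arXiv:2605.06561, 2026.

[15] J. M. Klusowski. Sharp analysis of a simple model for random forests. In *Proc. AISTATS*, 2021.

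[16] Y. Lin and Y. Jeon. Random forests and adaptive nearest neighbors. *Journal of the American Statistical Association*, 101, 2006.

[17] A. R. Linero. Bayesian regression trees for high-dimensional prediction and variable selection. *Journal of the American Statistical Association*, 113, 2018.

[18] N. Neumeyer, J. Rabe, and M. Trabs. Asymptotic confidence bands for centered purely random forests. arXiv:2511.13199, 2025.

[19] A. Parmentier and T. Vidal. Optimal counterfactual explanations in tree ensembles. In *Proc. ICML*, 2021.

[20] D. M. Ritzwoller and V. Syrgkanis. Order-explicit linearization of high-dimensional U-statistics. arXiv:2405.07860, version of July 2026.

[21] E. Scornet. On the asymptotics of random forests. *Journal of Multivariate Analysis*, 146, 2016.

[22] S. Wager and G. Walther. Adaptive concentration of regression trees, with application to random forests. arXiv:1503.06388, 2015.

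[23] Inconsistency of deep random forests. arXiv:2612.06569, 2026.
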